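\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\e}{\varepsilon}
\newcommand{\lbar}{\overline{\ell}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\fin}{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}

\begin{document}
\title{Second order uniform in bandwidth rates and limit laws\\ for a class of kernel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
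Varron and Van Keilegom found the almost sure limit of the normalised maximal deviation of Nadaraya--Watson type estimators, the maximum being taken over a compact set of locations, a Vapnik--Chervonenkis class of functions and an interval of bandwidths. With the same conditions on the class, the kernel, the moments and the bandwidths, we determine the fluctuations at the next order. We obtain exact almost sure upper and lower limits, which imply their theorem, and a Gumbel limit law. The centring constants are quantiles, whose second order term we compute under an entropy condition. The limit law also holds for the smoothed empirical likelihood ratio, for which Varron and Van Keilegom left the question open. The proofs rest on a ratio limit theorem for suprema of Poisson empirical processes, valid in the whole range of moderate deviations.
\end{abstract}

\noindent{\large Key Words:} Local empirical processes, empirical likelihood, Gumbel law, kernel smoothing, moderate deviations, uniformity in bandwidth.

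\section{Introduction and statement of the main results}
Let $X_i=(Y_i,Z_i)$, $i\ge1$, be independent copies of a vector $(Y,Z)$ with law $P$ on $\R^{d'}\times\R^d$. Write $P\varphi=\int\varphi\,dP$, $\|\varphi\|^2=P\varphi^2$ and $\alpha_n(\varphi)=n^{-1/2}\sum_{i\le n}(\varphi(X_i)-P\varphi)$. The random errors of kernel estimators of densities, regression functions and conditional probabilities are governed by the variables $\alpha_n(\varphi_{g,h,z})$, where
\begin{equation}\label{phi}
\varphi_{g,h,z}(y,x):=\frac{\langle c_g(z),g(y)\rangle+d_g(z)}{\sigma\sqrt{h^df_Z(z)}}\,K\Big(\frac{x-z}{h}\Big).
\end{equation}
Here $g$ belongs to a class $\GG$ of Borel functions from $\R^{d'}$ to $\R^{d''}$, the point $z$ belongs to a compact set $H$, $f_Z$ is the density of $Z$, $K$ is a kernel, and $\sigma$ is a constant fixed below. Put
\[
Q_n(h):=\frac12\sup_{g\in\GG,\,z\in H}\alpha_n(\varphi_{g,h,z})^2,\qquad L(h):=\log(h^{-d}).
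\]
Einmahl and Mason (2000) showed that $Q_n(h_n)/L(h_n)\to1$ almost surely along suitable sequences $h_n$. Varron and Van Keilegom (2011) extended this to the supremum over an interval of bandwidths (Theorem \ref{VVK} below). These results locate $Q_n(h)$ up to an error $o(L(h))$.

The present paper describes the random part of that error. Theorem \ref{AS} gives its exact almost sure size, and Theorem \ref{LAW} gives its limit law. Both are stated in Section \ref{main}. Section \ref{expl} provides explicit constants, and Section \ref{el} deals with empirical likelihood. The common tools are established in Section \ref{tools}, and the theorems are proved in Sections \ref{PAS} to \ref{PEL}.

\subsection{A result of Varron and Van Keilegom}
Let $O$ be an open neighbourhood of $H$. We write $\log_2n=\log\log n$ and $\log_3n=\log\log_2n$. The assumptions are as follows.
\begin{itemize}
\item[$(Hf)$] $(Y,Z)$ has a density $f_{Y,Z}(y,z)$ which is continuous in $z\in O$. On $O$, $f_Z$ is continuous and bounded away from $0$ and $\infty$.
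\item[$(HG)$] The coordinates of the functions of $\GG$ form VC subgraph classes. Their envelopes are bounded in $L^p$ of the law of $Y$ given $Z=z$, uniformly in $z\in O$, for some $p\in(2,\infty]$.
\item[$(H\CC)$] The families $\{c_g\}$ and $\{d_g\}$ are uniformly bounded and uniformly equicontinuous on $O$.
\item[$(HK)$] $K$ is bounded, has bounded variation and integral one, and vanishes outside $[-1/2,1/2]^d$. Its translates and dilates form a VC subgraph class.
\item[$(HV)$] $h_n\downarrow0$, $nh_n^d\uparrow\infty$, $L(h_n)/\log_2n\to\infty$ and $h_n^d(n/L(h_n))^{1-2/p}\to\infty$. A second sequence $\hh_n$ has the same properties, and $h_n=o(\hh_n)$.
\end{itemize}
As usual, all classes are taken to be pointwise measurable, so that suprema may be treated as countable. Set
\[
\Delta^2(g,z):=\E\big((\langle c_g(z),g(Y)\rangle+d_g(z))^2\mid Z=z\big),\qquad \Delta^2:=\sup_{g\in\GG,\,z\in H}\Delta^2(g,z),
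\]
and $\sigma^2:=\Delta^2\int K^2$. Throughout, $\Delta>0$ and $H$ is the closure of its nonempty interior. Some condition of the latter kind is already implicit in Theorem \ref{VVK}, since $\Delta$ could otherwise be determined by an isolated point of $H$. Define
\[
T_n:=\sup_{h_n\le h\le\hh_n}\frac{Q_n(h)}{L(h)},\qquad S_n:=\sup_{h_n\le h\le\hh_n}\big(Q_n(h)-L(h)\big).
\]

\begin{theo}[Varron, Van Keilegom, 2011]\label{VVK}
Under $(Hf)$, $(HG)$, $(H\CC)$, $(HK)$ and $(HV)$, $T_n\to1$ almost surely.
\end{theo}

\subsection{Two refinements of Theorem \ref{VVK}}\label{main}
Put $\ell_n:=L(\hh_n)$ and $\lbar_n:=L(h_n)$. For a random variable $U$, let
\[
q(U):=\inf\{x:\PP(U\le x)\ge e^{-1}\}.
\]
We split the bandwidths into the intervals $I_j:=(2^{-j-1},2^{-j}]$. Let $J_n$ be the set of those $j$ for which $I_j$ meets $[h_n,\hh_n]$, let $\nu_n$ be its cardinality, and set
\[
L_j:=L(2^{-j}),\qquad Q_{n,j}:=\sup_{h\in I_j}Q_n(h),\qquad b_{n,j}:=q(Q_{n,j}),\qquad D_n:=\max_{j\in J_n}(Q_{n,j}-b_{n,j}).
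\]

\begin{theo}\label{AS}
Under the assumptions of Theorem \ref{VVK}, $\max_{j\in J_n}|b_{n,j}/L_j-1|\to0$ and, almost surely,
\begin{gather}
\limsup_{n\to\infty}\frac{D_n-\log(\nu_n\lbar_n)}{\log_2n}=1,\qquad
\liminf_{n\to\infty}\frac{D_n-\log\nu_n}{\log_2n}=0,\label{as1}\\
\liminf_{n\to\infty}\;\min_{j\in J_n}\frac{Q_{n,j}-b_{n,j}}{\log_3n}\ge-1.\label{as2}
\end{gather}
\end{theo}

Both $\nu_n$ and $\lbar_n$ are $O(\log n)$. Hence every $Q_{n,j}$ is eventually within $(3+o(1))\log_2n$ of the constant $b_{n,j}$. Since $\log_2n=o(\ell_n)$, Theorem \ref{AS} implies Theorem \ref{VVK}.

\begin{theo}\label{LAW}
Let the assumptions of Theorem \ref{VVK} hold.
\begin{itemize}
\item[(i)] For every $x\in\R$, $\;\PP(S_n-q(S_n)\le x)\to\exp(-e^{-x})$.
\item[(ii)] Suppose that $\Lambda:=\limsup\lbar_n/\ell_n<\infty$. Then every subsequence has a further subsequence along which
\[
\PP\big(\ell_n(T_n-q(T_n))\le x\big)\to\exp\Big(-\int e^{-xs}\mu(ds)\Big),\qquad x\in\R,
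\]
for some probability measure $\mu$ on $[1,\Lambda]$. In particular, the fluctuations of $T_n$ have exact order $1/\ell_n$. If $\Lambda=1$, the whole sequence converges to $\exp(-e^{-x})$.
\end{itemize}
\end{theo}

\begin{rem}\rm
The uniform in bandwidth results of Einmahl and Mason (2005), Varron (2008) and Deheuvels and Ouadah (2013) are of first order. Gumbel laws at a single bandwidth go back to Bickel and Rosenblatt (1973). For suprema over location and scale, the closest results are the following.

Siegmund and Venkatraman (1995), Kabluchko and Wang (2014) and Sharpnack and Arias-Castro (2016) treat scans of independent noise over intervals or rectangles. Armstrong and Chan (2016) treat regression with random design, for indicators of boxes and finitely many functions $g$. They assume exponential moments and $nh_n^d/L(h_n)^4\to\infty$. Proksch, Werner and Munk (2018) allow other kernels, provided that the autocorrelation has an exact power expansion at zero. They work with a fixed design and exponential moments, through a Gaussian approximation. These papers obtain explicit centring constants from the local structure of the field. For general VC type classes, Chernozhukov, Chetverikov and Kato (2014a, 2014b) use Gaussian coupling and the bootstrap to avoid the question of whether a limit law exists.

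Theorem \ref{LAW} shows that such a law exists for every VC class, with no assumption on the local structure. It needs only $p>2$ moments. When $p=\infty$, it covers bandwidths down to $nh_n^d/\log n\to\infty$. Kabluchko and Wang (2014) show that non-Gaussian corrections appear for windows with about $\log^3n$ observations or fewer. In our setting the quantiles absorb such corrections, as well as the geometry of $\GG$. We give no formula for the quantiles up to $o(1)$.
\end{rem}

\subsection{Some applications with explicit constants}\label{expl}
For standardised classes with regular entropy, we can say more about $T_n$.
\begin{itemize}
\item[$(HE)$] $\|\varphi_{g,h,z}\|^2=1+O(1/L(h))$ uniformly in $g$ and $z$. Moreover, there is $\kappa\ge0$ with the following property. For a dyadic cube $D$ of side $2^{-j}$, the covering number of $\{\varphi_{g,h,z}:g\in\GG,\,h\in I_j,\,z\in D\cap H\}$ by $L^2(P)$-balls of radius $\e$ is at most $\e^{-2\kappa+o(1)}$, with equality if $D\subset H$. Here $o(1)\to0$ as $j\to\infty$, uniformly in $D$ and in $\e\in[j^{-1},j^{-1/4}]$.
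\end{itemize}

\begin{theo}\label{EX}
Assume $(Hf)$, $(HG)$, $(H\CC)$, $(HK)$ and $(HE)$. Let $\hh_n^d=n^{-\delta_1}$ and $h_n^d=n^{-\delta_2}$, with $0<\delta_1<\delta_2<1-2/p$. Then, for every $x\in\R$,
\begin{equation}\label{ex1}
\PP\big(\ell_n(T_n-q(T_n))\le x\big)\to\exp(-e^{-x}),\qquad q(T_n)=1+\Big(\kappa+\frac12+o(1)\Big)\frac{\log_2n}{\ell_n},
\end{equation}
and, almost surely,
\begin{equation}\label{ex2}
\liminf_{n\to\infty}\frac{\ell_n(T_n-1)}{\log_2n}=\kappa+\frac12,\qquad
\limsup_{n\to\infty}\frac{\ell_n(T_n-1)}{\log_2n}=\kappa+\frac52.
\end{equation}
\end{theo}

In the two examples, $z\mapsto f_{Y,Z}(\cdot,z)$ is H\"older continuous from $O$ to $L^1(dy)$. The kernel is either Lipschitz on $\R^d$, in which case we set $\vartheta=2$, or uniform on $[-1/2,1/2]^d$, in which case we set $\vartheta=1$.

\medskip\noindent\textbf{Example 1: density estimation.} Take $c_g=0$ and $d_g=1$. Let $\rho_1$ be the Lebesgue inner product of the two normalised kernels with parameters $v=2^j(z,h)$ and $v'=2^j(z',h')$, where $z,z'\in D$ and $h,h'\in I_j$. Then $1-\rho_1\asymp|v-v'|^\vartheta$. For the uniform kernel this is a volume computation. For Lipschitz $K$ it holds because the parametrisation is an injective $C^1$ immersion into $L^2$. Indeed, if $b(dK/2+x\cdot\nabla K)+a\cdot\nabla K=0$, integration gives $b=0$, and compactness of the support then gives $a=0$. Injectivity follows in the same way. The inner products in $L^2(P)$ are $\rho_1+O(2^{-cj})$ for some $c>0$. So $(HE)$ holds with $\kappa=(d+1)/\vartheta$.

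\medskip\noindent\textbf{Example 2: conditional distribution functions.} Let $d'=1$ and $\GG=\{1_{(-\infty,s]}:s_0\le s\le s_1\}$, with $s_0<s_1$. On $[s_0,s_1]\times O$, suppose that the conditional density is bounded away from $0$ and $\infty$, and the conditional distribution function away from $0$ and $1$. Choose $c_g(z)$ and $d_g(z)$ so that $c_g(z)g(Y)+d_g(z)$ has mean $0$ and variance $1$ given $Z=z$. The inner products are now $\rho_1\rho_2+O(2^{-cj})$, where $\rho_2>0$ is the conditional correlation of the two indicators at a fixed point of $D$. We have $1-\rho_2\asymp|s-s'|$, whence $1-\rho_1\rho_2\asymp|v-v'|^\vartheta+|s-s'|$. So $(HE)$ holds with $\kappa=1+(d+1)/\vartheta$.

\subsection{Limit laws for the empirical likelihood ratio}\label{el}
Let $\CC$ be a class of subsets of $\R^{d'}$ which satisfies
\begin{itemize}
\item[$(HG')$] $\CC$ is a VC class, and $\inf_{\Gamma\in\CC,\,z\in H}\Var(1_\Gamma(Y)\mid Z=z)>0$.
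\end{itemize}
Set $w_{\Gamma,h,z}(y,x):=(1_\Gamma(y)-m(\Gamma,h,z))K((x-z)/h)$, where the smoothed conditional probability $m(\Gamma,h,z)$ is defined by $Pw_{\Gamma,h,z}=0$. The empirical likelihood ratio (Owen, 2001) at this value of the parameter is
\[
\RR_n(\Gamma,h,z):=\max\Big\{\prod_{i=1}^nnp_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iw_{\Gamma,h,z}(X_i)=0\Big\},
\]
with $\max\emptyset=0$. Define $S_n^*$ and $T_n^*$ as $S_n$ and $T_n$, with $Q_n(h)$ replaced by
\[
Q_n^*(h):=\sup_{\Gamma\in\CC,\,z\in H}-\log\RR_n(\Gamma,h,z).
\]
Varron and Van Keilegom proved that $T_n^*\to1$ almost surely, and posed its limit law as an open problem. Their simulations also led them to suggest that an affine transformation of $-\log\RR_n/L(h)$, allowed to depend on the index, has a nondegenerate limit.

\begin{theo}\label{EL}
Assume $(Hf)$, $(HK)$, $(HG')$, and $(HV)$ with $p=\infty$. Then Theorem \ref{LAW} holds for $S_n^*$ and $T_n^*$. If moreover the functions $w_{\Gamma,h,z}/\|w_{\Gamma,h,z}\|$ satisfy $(HE)$ and the bandwidths are as in Theorem \ref{EX}, then (\ref{ex1}) holds for $T_n^*$.
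\end{theo}

\begin{rem}\rm
The Gumbel law for $S_n^*$ confirms their suggestion for every VC class. It means that the confidence regions with critical value $h^d\exp(-q(S_n^*)-x)$ cover all the $m(\Gamma,h,z)$ simultaneously with probability tending to $\exp(-e^{-x})$. We do not address the estimation of the number $q(S_n^*)$.

For $T_n^*$, we prove convergence of the whole sequence when $\Lambda=1$, and in the setting of Theorem \ref{EX}. The computation in Example 2 applies unchanged to $w/\|w\|$. It covers the exponential model of their simulation study, where $\kappa=2$ for a Lipschitz kernel.
\end{rem}

\section{Preliminary results}\label{tools}
The letters $c$ and $C$ denote positive constants which may change from line to line. Inequalities are meant for large $n$. We call a quantity \emph{negligible} if it is $O(e^{-c\ell_n})$. By $(HV)$, it remains so after multiplication by any power of $\log n$. Note also that $\lbar_n\le\log n$.

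\subsection{Discretisation and truncation}
A class is \emph{of VC type} with envelope $E$ if, for some constant $A$, every probability measure $Q$ and every $\e\in(0,1)$, it is covered by $(A/\e)^A$ balls of $L^2(Q)$ of radius $\e\|E\|_{L^2(Q)}$. This property is preserved by finite unions, sums, products and multiplication by bounded scalars.

The functions $\varphi=\pm\varphi_{g,h,z}$ have the following properties, where $F$ is a constant multiple of one plus the sum of the envelopes in $(HG)$.
\begin{itemize}
\item[(P1)] The functions $h^{d/2}\varphi$ form a VC type class with envelope $F(y)$, and they vanish for $|x-z|_\infty>h/2$. The conditional $L^p$ norms of $F$ are bounded on $O$.
\item[(P2)] $\|\varphi\|\le1+o(1)$ uniformly, as $h\to0$.
\item[(P3)] For each $\e>0$ there is a ball in $H$ such that, for all $z$ in this ball and all small $h$, some $\varphi$ with parameters $(h,z)$ has $\|\varphi\|\ge1-\e$.
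\end{itemize}
Property (P1) is immediate. By Scheff\'e's lemma and H\"older's inequality, $\int F^2(y)|f_{Y,Z}(y,x)-f_{Y,Z}(y,z)|dy\to0$ as $x-z\to0$, uniformly in $z\in H$. So $\|\varphi_{g,h,z}\|^2-\Delta^2(g,z)/\Delta^2\to0$ uniformly, and each $\Delta^2(g,\cdot)$ is continuous. This gives (P2) and (P3). The rest of this section uses nothing else about the functions $\varphi$.

A \emph{cell} $a$ of \emph{level} $j$ is a half-open dyadic cube of side $2^{-j}$ which meets $H$. We only consider levels within a bounded distance of $J_n$. There are $O(\log n)$ of them, and level $j$ has $O(e^{L_j})$ cells. We write $L_a=L_j$. Let $V_a$ be the product of $\R^{d'}$ with the cube concentric to $a$ and three times as large.

Put $\gamma_n:=(n/\lbar_n)^{1/p}$ if $p<\infty$. If $p=\infty$, let $\gamma_n$ be an essential bound for $F$ on $\{Z\in O\}$. Let $\Psi_a$ be the class of the truncated functions
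\[
\psi=\varphi1_{\{F\le\gamma_n\}},\qquad h\in I_j,\quad z\in a\cap H.
\]
It is of VC type, uniformly in $a$ and $n$, with envelope $E_a:=2^{(j+1)d/2}F1_{\{F\le\gamma_n\}}1_{V_a}$. The last condition on $h_n$ in $(HV)$ reads $\gamma_n^2\lbar_n/(nh_n^d)\to0$. Therefore
\begin{equation}\label{env}
\|E_a\|\le C,\qquad \|E_a\|_\infty\sqrt{L_a/n}\to0.
\end{equation}

Let $N(\cdot)$ be a standard Poisson process independent of the sample. For $t\in[n/2,3n]$, set
\[
\Pi_t:=\sum_{i\le N(t)}\delta_{X_i},\qquad \G_t:=\frac{\Pi_t-tP}{\sqrt t},\qquad M_a(t):=\sup_{\psi\in\Psi_a}|\G_t(\psi)|,\qquad Q_a(t):=\frac{M_a(t)^2}2.
\]
All the estimates below, like (\ref{env}), are uniform in the cells, the levels and $t$.

\begin{fact}\label{F}
Let $\xi$ be a compensated Poisson process with finite intensity $\pi$. Let $\Psi$ be a VC type class with bounded envelope $E$, and let $s^2\ge\sup_\Psi\pi(\psi^2)$. Then $M=\sup_\Psi\xi(\psi)$ satisfies, for $x>0$,
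\[
\PP\big(M>s\sqrt{2x}+2\E M+3x\|E\|_\infty\big)\le e^{-x},\qquad \E\sup_\Psi|\xi(\psi)|\le C\pi(E^2)^{1/2}.
\]
If $0<s^2\le\pi(E^2)$ and $v:=\log(2\pi(E^2)/s^2)$, then also $\E\sup_\Psi|\xi(\psi)|\le C(s\sqrt v+\|E\|_\infty v)$. The constant $C$ depends only on the VC type constant.
\end{fact}
For sums of i.i.d. variables, these bounds follow respectively from Bousquet (2002), van der Vaart and Wellner (1996, Theorem 2.14.1), and Chernozhukov, Chetverikov and Kato (2014a, Corollary 5.1). To obtain the Poisson versions, take $m$ i.i.d. points whose law is $\pi/m$ plus an atom at which all the functions vanish, and let $m\to\infty$.

Consider a VC type class whose envelope satisfies (\ref{env}) and whose members have norm at most $s+o(1)$. For fixed $r,s>0$, Fact \ref{F} gives
\begin{equation}\label{up}
\PP\big(\sup|\G_t(\psi)|>r\sqrt{2L_a}\big)\le\exp\big(-(r^2/s^2-o(1))L_a\big).
\end{equation}
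For a single $\psi\in\Psi_a$ and $\theta=O(\sqrt{L_a})$, (\ref{env}) gives $\log\E e^{\theta\G_t(\psi)}=(1+o(1))\theta^2\|\psi\|^2/2$. If $\|\psi\|\ge1/2$, the G\"artner--Ellis theorem then yields
\[
\PP\big(\G_t(\psi)>r\sqrt{2L_a}\big)=\exp\big(-(r^2/\|\psi\|^2+o(1))L_a\big).
\]
Truncation changes norms by $o(1)$. Using one function from (P3) in each cell which meets the ball, we get
\begin{equation}\label{low}
\sum_{a\text{ of level }j}\PP\big(Q_a(t)>(1-\delta)L_j\big)\to\infty\qquad\text{for every }\delta\in(0,1).
\end{equation}

We say that $\alpha_m$ and $\G_t$ \emph{agree} if, for each cell $a$, one of the following holds on the whole of $\Psi_a$:
\[
|\alpha_m(\varphi)|\vee|\G_t(\psi)|\le\sqrt{1.9L_a},\qquad\text{or}\qquad|\alpha_m(\varphi)-\G_t(\psi)|\le3/L_a.
\]

\begin{lem}\label{red}
(a) Almost surely, for all large $n$ of the form $2^k$, $\alpha_{N(t)}$ and $\G_t$ agree for all $t\in[n/2,3n]$.

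(b) Uniformly in the integers $m\in[2n/3,5n/2]$, the probability that $\alpha_m$ and $\G_{m-m^{2/3}}$ agree tends to one.
\end{lem}
\pf (a) Apply Fact \ref{F} to the points marked by their arrival times, and to the functions $\psi\otimes1_{[0,t]}$. This gives
\[
\PP\big(\sup_tM_a(t)>\sqrt{L_a}\big)\le e^{-L_a/13},\qquad \PP\big(\sup_tM_a(t)>6\sqrt{L_a}\big)\le e^{-2L_a}.
\]
Call a point of $\Pi_{3n}$ large if $F>\gamma_n$ at that point. If $p=\infty$, $V_a$ has no large point. Otherwise their number is Poisson with mean at most $Cne^{-L_a}\gamma_n^{-p}=C\lbar_ne^{-L_a}$, and it is independent of $M_a(\cdot)$. Now sum over the cells. Outside an event of negligible probability, every cell has the following three properties:
\begin{itemize}
\item $\sup_tM_a(t)\le6\sqrt{L_a}$;
\item $V_a$ contains at most one large point;
\item if it contains one, then $\sup_tM_a(t)\le\sqrt{L_a}$.
\end{itemize}
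Almost surely, for large $n$, we also have $|N(t)-t|\le\sqrt n\log n$ for $t\le3n$. If $p<\infty$, we have in addition $F(Y_i)\le n^{1/p}$ whenever $i\le4n$ and $Z_i\in O$. Write
\[
\sqrt{N(t)/t}\;\alpha_{N(t)}(\varphi)=\G_t(\psi)+\frac{\Pi_t(\varphi-\psi)}{\sqrt t}-\sqrt t\,P(\varphi-\psi)-\frac{N(t)-t}{\sqrt t}P\varphi.
\]
We have $|P\varphi|\le Ce^{-L_a/2}$ and, for $p<\infty$, $|P(\varphi-\psi)|\le Ce^{-L_a/2}\gamma_n^{1-p}$. So the last two terms are $O(e^{-L_a/2}\log n)=o(1/L_a)$.

If $V_a$ has no large point, the two processes therefore differ by at most $1/L_a$. If it has one, the second term is $O(n^{1/p}(nh_n^d)^{-1/2})=o(1)$, and both processes are bounded by $1.1\sqrt{L_a}$. Negligible probabilities are summable along $n=2^k$, so (a) follows. The same alternative holds with probability tending to one along all $n$.

(b) Let $t_\pm=m\pm m^{2/3}$. With probability tending to one, $N(t)=m$ for some $t\in[t_-,t_+]$. Let $R_a$ be the supremum of $t_-^{-1/2}|\sqrt t\,\G_t(\psi)-\sqrt{t_-}\,\G_{t_-}(\psi)|$ over $t\in[t_-,t_+]$ and $\psi\in\Psi_a$. It is independent of $M_a(t_-)$. Fact \ref{F} gives $\E R_a\le Cn^{-1/6}$ and $\PP(R_a>0.01\sqrt{L_a})\le e^{-2L_a}$. By (\ref{up}) and Markov's inequality,
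\[
\sum_a\PP\big(M_a(t_-)>\sqrt{1.8L_a},\ R_a>1/L_a\big)\le C\sum_je^{0.11L_j}L_jn^{-1/6}\to0.
\]
So, with probability tending to one, each cell satisfies either $M_a(t)\le\sqrt{1.85L_a}$ for all $t\in[t_-,t_+]$, or $\sup_{\Psi_a}|\G_t-\G_{t_-}|\le2/L_a$ for all these $t$. Combine this with the alternative obtained in (a).\fin

\subsection{A ratio limit theorem}
The next lemma is the main tool of the paper. It compares two tail probabilities without evaluating either of them. Changes of measure have long been used for maxima of random fields (see Siegmund and Yakir, 2000). Here we realise a small change of intensity by adding and deleting points, and we follow its effect on one function at which the threshold is already exceeded.

\begin{lem}\label{ratio}
Let $t$, $u\to\infty$, $\Psi$ and $E$ depend on $n$. Suppose that $\Psi$ is of VC type with a fixed constant $A$ and envelope $E$, and that
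\[
\|E\|\le A,\qquad\sup_\Psi\|\psi\|\le1+o(1),\qquad u\|E\|_\infty/\sqrt t\to0.
\]
Put $M=\sup_\Psi\G_t(\psi)$. For every $x\in\R$ and $\e>0$ there is $c=c(x,\e,A)>0$ such that, for large $n$,
\[
e^{-x-\e}\,\PP(M>u)-e^{-(1+c)u^2/2}\le\PP(M>u+x/u)\le e^{-x+\e}\,\PP(M>u)+e^{-(1+c)u^2/2}.
\]
\end{lem}
\pf We drop the index $t$ and put $\beta=\|E\|_\infty/\sqrt t$, so that $\beta u\to0$. Fix $x\ne0$ and $\delta\in(0,1/4)$, and let $\rho=\delta/20$. Choose a $\rho$-net $\psi_1,\dots,\psi_k\in\Psi$ for $\|\cdot\|$, with $k$ bounded.

\medskip\noindent\emph{Step 1: a good event.} Let $\Omega$ be the event on which the following hold for all $\psi,\psi'\in\Psi$:
\begin{itemize}
\item[(i)] $M\le(1+\rho)u$;
\item[(ii)] $|\G(\psi-\psi')|\le2\rho u$ if $\|\psi-\psi'\|\le\rho$;
\item[(iii)] $P(\psi\psi')\ge1-\delta$ if $\G(\psi)\wedge\G(\psi')\ge(1-3\rho)u$;
\item[(iv)] $|t^{-1}\Pi f-Pf|\le C\beta u$ for $f=E^2$ and for $f=\psi\psi_i^\pm$, $i\le k$.
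\end{itemize}
We claim that $\PP(\Omega^c)\le e^{-(1+c)u^2/2}$ for some $c>0$. For (i) and (ii), use Fact \ref{F} as in (\ref{up}). For (iii), apply it to the functions $(\psi+\psi')/2$ with $P(\psi\psi')<1-\delta$. Their squared norms are at most $1-\delta/2+o(1)$, while $(1-3\rho)^2>1-\delta/2$. For (iv), apply it with probability level $e^{-u^2}$ and envelope $E^2$, noting that $\|E^2\|\le A\beta\sqrt t$ and $\|E^2\|_\infty=\beta^2t$.

Let $\chi:\R\to[0,1]$ be a Lipschitz function equal to $0$ on $(-\infty,1-3\rho]$ and to $1$ on $[1-2\rho,\infty)$. Define the weights
\[
W_i(\Pi):=\frac{\chi(\G(\psi_i)/u)}{\max\{1,\sum_{l\le k}\chi(\G(\psi_l)/u)\}}.
\]
They are Lipschitz functions of $(\G(\psi_l)/u)_{l\le k}$. Their sum is at most one, and by (ii) it equals one on $\Omega\cap\{M>u\}$.

\medskip\noindent\emph{Step 2: a coupling.} Let $\eta=x/(u\sqrt t)$, so that $|\eta\psi_i|\le|x|\beta/u\to0$. Delete each point $X$ of $\Pi$ independently with probability $(\eta\psi_i(X))^-$. Then add an independent Poisson process with intensity $t(\eta\psi_i)^+P$. The result $\Pi^i$ is a Poisson process with intensity $t(1+\eta\psi_i)P$. Put $\G^i=(\Pi^i-tP)/\sqrt t$.

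Given $\Pi\in\Omega$, property (iv) shows that, uniformly in $\psi\in\Psi$,
\begin{align*}
\E\big(\G^i(\psi)-\G(\psi)\mid\Pi\big)&=t^{-1/2}\big\{tP(\psi(\eta\psi_i)^+)-\Pi(\psi(\eta\psi_i)^-)\big\}=\frac xu\big(P(\psi\psi_i)+o(1)\big),\\
\Var\big(\G^i(\psi)-\G(\psi)\mid\Pi\big)&\le\|\eta\psi_i\|_\infty\big(PE^2+t^{-1}\Pi E^2\big)=O(\beta/u)=o(u^{-2}).
\end{align*}
In particular, $W_i(\Pi^i)-W_i(\Pi)\to0$ in conditional probability, uniformly on $\Omega$.

On $\Omega\cap\{M>u\}$, choose $\psi^*$ with $\G(\psi^*)>u$, as a measurable function of $\Pi$. If $W_i(\Pi)>0$, then (iii) gives $1-\delta\le P(\psi^*\psi_i)\le1+o(1)$. By Chebyshev's inequality, $\G^i(\psi^*)>u+(x-2\delta|x|)/u$ with conditional probability $1-o(1)$. Let $B$ be the set of configurations for which $M>u+(x-2\delta|x|)/u$. We have shown that
\begin{equation}\label{coup}
\sum_{i\le k}\E\big[(W_i1_B)(\Pi^i)\big]\ge(1-o(1))\,\PP(\Omega\cap\{M>u\}).
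\end{equation}

\noindent\emph{Step 3: the likelihood ratio.} The law of $\Pi^i$ has, with respect to that of $\Pi$, the density
\[
\mathcal L_i=\exp\big(\Pi\log(1+\eta\psi_i)-t\eta P\psi_i\big)\le\exp\big(x\G(\psi_i)/u\big).
\]
On $\Omega\cap\{W_i>0\}$ we have $|\G(\psi_i)/u-1|\le3\rho$, and hence $\mathcal L_i\le e^{x+\delta|x|}$. For every fixed $r>1$, $\E\mathcal L_i^r\le\E\exp(rx\G(\psi_i)/u)\to1$. H\"older's inequality with $r$ large therefore gives $\sum_i\E(\mathcal L_i1_{\Omega^c})\le e^{-(1+c)u^2/2}$, with a smaller $c$. The left side of (\ref{coup}) equals $\sum_i\E(W_i1_B\mathcal L_i)$. Decreasing $c$ again, we obtain
\[
e^{x+\delta|x|}\,\PP\big(M>u+(x-2\delta|x|)/u\big)\ge(1-o(1))\PP(M>u)-e^{-(1+c)u^2/2}.
\]
The map $x\mapsto x-2\delta|x|$ is a bijection of $\R\setminus\{0\}$, and $\delta$ is arbitrary. This proves the lower bound of the lemma, for shifts of both signs.

For the upper bound, apply the lower bound at the threshold $u'=u+x/u$ with the shift $-x+\e$. Since $u'+(-x+\e)/u'\ge u$ for large $n$, this gives the claim with $2\e$ in place of $\e$.\fin

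By monotonicity, $x/u$ may be replaced by $(x+o(1))/u$. As the lemma holds for arbitrary sequences, it holds uniformly over the cells. When $u^2\sim2L_a$, the sum of the error terms over all the cells is negligible.

\subsection{Dependence between cells}
An event is \emph{carried by} $a$ if it depends only on the Poisson points in $V_a$ and their arrival times. Two cells \emph{overlap} if $V_a\cap V_{a'}\ne\emptyset$. A cell overlaps $O(1)$ cells of its own level and of each coarser level.

\begin{lem}\label{pair}
There is an integer $R$ with the following property. If $a$ and $a'$ have levels $j$ and $j'\le j-R$, and $A$ is carried by $a$, then
\[
\PP\big(A\cap\{Q_{a'}(t)>L_{j'}/2\}\big)\le e^{-L_{j'}/10}\,\PP(A)+e^{-3L_j}.
\]
Consequently, let $\mathcal A$ be a set of cells, let $A_a\subset\{Q_a(t)>L_a/2\}$ be carried by $a$, and put $\NN=\sum_{a\in\mathcal A}1_{A_a}$. Then
\begin{equation}\label{var}
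\Var\,\NN\le C\,\E\NN+\sum_{a\in\mathcal A}e^{-2L_a}.
\end{equation}
\end{lem}
\pf Split each $\psi\in\Psi_{a'}$ into $\psi1_{V_a^c}+\psi1_{V_a}$. The supremum of $|\G_t|$ over the first parts is independent of $A$. By (\ref{up}), it exceeds $\frac23\sqrt{L_{j'}}$ with probability at most $e^{-L_{j'}/10}$.

The second parts have envelope $2^{-(j-j')d/2}E_a$. By Fact \ref{F} and (\ref{env}), outside an event of probability $e^{-3L_j}$ their supremum is at most
\[
C2^{-(j-j')d/2}\sqrt{L_j}\le C2^{-(j-j')d/2}\sqrt{(1+j-j')L_{j'}}.
\]
For $R$ large this is at most $\frac13\sqrt{L_{j'}}$, which proves the first claim.

Only overlapping pairs contribute to $\Var\,\NN$. Those whose levels differ by less than $R$ contribute at most $C\E\NN$. For the others, use the first claim and the fact that a cell overlaps $O(\log n)$ coarser cells.\fin

\section{Proof of Theorem \ref{AS}}\label{PAS}
In this section $n=2^k$ and $\omega=\log_2n=\log k+O(1)$. Let $J^+$ and $J^-$ be the union and the intersection of the sets $J_m$, $n/3\le m\le4n$. By the monotonicity conditions in $(HV)$, they differ from $J_n$ by $O(1)$ levels. Moreover $\nu_n\to\infty$. The classes $\Psi_a$ are symmetric, so Lemma \ref{ratio} applies to $M_a(t)$.

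\subsection{The centring constants}
For $j\in J^+$, define
\[
\lambda_{t,j}(y):=\sum_{a\text{ of level }j}\PP(Q_a(t)>y),\qquad c_{t,j}:=\inf\{y:\lambda_{t,j}(y)\le1\}.
\]
By (\ref{up}) and (\ref{low}), $c_{t,j}\sim L_j$. For $y\sim L_j$ and fixed $x$ and $\e$, Lemma \ref{ratio} places $\lambda_{t,j}(y+x)$ between $e^{-x-\e}\lambda_{t,j}(y)$ and $e^{-x+\e}\lambda_{t,j}(y)$, up to negligible errors. Taking $x$ small shows first that $\lambda_{t,j}(c_{t,j})\to1$. We then iterate with steps $\pm1$, the errors being smaller than every power of $1/\log n$. Uniformly in $|x|\le10\omega$, this gives
\begin{equation}\label{lam}
\lambda_{t,j}(c_{t,j}+x)=e^{-x+o(1+|x|)},\qquad\lambda_{t,j}(c_{t,j}+x+1)\le\tfrac12\lambda_{t,j}(c_{t,j}+x).
\end{equation}

\begin{lem}\label{time}
Let $t\le t'\le t(1+1/L_j)$.

(a) Let $a$ have level $j$, let $y\sim L_j$, and let $\tau\in[t,t']$ be a stopping time. On $\{Q_a(\tau)\ge y\}$, the conditional probability, given the past, that $Q_a(s)>y-C$ for all $s\in[\tau,t']$ is at least $1/2$.

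(b) We have $-1/2\le c_{t',j}-c_{t,j}\le C$.
\end{lem}
\pf (a) Choose $\psi$ with $\G_\tau(\psi)\ge\sqrt{2y}-1/L_j$. The process $\sqrt s\,\G_s(\psi)-\sqrt\tau\,\G_\tau(\psi)$, $s\in[\tau,t']$, is conditionally a martingale with variance at most $2t/L_j$. Apply Kolmogorov's inequality.

(b) Given $\Pi_{t'}$, the process $\Pi_t$ is a thinning with retention probability $t/t'$. As in (iv) above, $\Pi_{t'}E_a^2\le Cn$ outside an event of probability $e^{-2L_j}$. In that case $\G_t(\psi)$ has conditional mean $\sqrt{t/t'}\,\G_{t'}(\psi)$ and conditional variance at most $C/L_j$. Apply this to a function at which $\G_{t'}$ exceeds $\sqrt{2y}$. We get $\lambda_{t,j}(y-C)\ge\frac12\lambda_{t',j}(y)-o(1)$. With $y=c_{t',j}-1$ the right side tends to $e/2>1$, which proves the upper bound.

For the lower bound, we may pass to a subsequence along which $L_j(t'/t-1)\to\theta\in[0,1]$. Fix $A>0$. On $\{Q_a(t)>c_{t,j}-A\}$, choose $\psi$ with $\G_t(\psi)\ge M_a(t)-1/L_j$. By (\ref{up}), $\|\psi\|\to1$ outside events whose probabilities have sum $o(1)$. Given $\Pi_t$, the variable
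\[
\sqrt{2L_j}\,\big(\G_{t'}(\psi)-\sqrt{t/t'}\,\G_t(\psi)\big)
\]
is a centred compound Poisson variable. Its variance tends to $2\theta$, and its jumps tend to zero by (\ref{env}). So it converges in law to $N(0,2\theta)$. When $|Q_a(t)-c_{t,j}|\le A$, it follows that $\G_{t'}(\psi)^2/2-Q_a(t)$ converges conditionally to $\zeta\sim N(-\theta,2\theta)$.

By (\ref{lam}), the measures $\sum_a\PP(Q_a(t)-c_{t,j}\in dx)$ converge vaguely to $e^{-x}dx$. Letting $A\to\infty$, we obtain
\[
\liminf\lambda_{t',j}(c_{t,j}-1/2)\ge\int\PP(x+\zeta>-1/2)e^{-x}dx=e^{1/2}\,\E e^\zeta=e^{1/2}>1.
\]
Hence $c_{t',j}\ge c_{t,j}-1/2$.\fin

Write $\overline Q_j(t)$ for the maximum of $Q_a(t)$ over the cells of level $j$. By (\ref{lam}), the union bound, (\ref{var}) and Chebyshev's inequality, the variables $\overline Q_j(t)-c_{t,j}$ are uniformly tight. Lemmas \ref{red}(b) and \ref{time}(b) then give
\begin{equation}\label{bc}
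b_{m,j}=c_{t,j}+O(1)\qquad\text{for }m\in[2n/3,5n/2],\quad|t-m|\le m^{2/3}.
\end{equation}
In particular $b_{m,j}\sim L_j$, which is the first assertion of the theorem. By Lemma \ref{red}(a) and (\ref{bc}), almost sure inequalities between $\overline Q_j(t)-c_{t,j}$ and numbers of size $O(\omega)$ carry over to $Q_{m,j}-b_{m,j}$, $m=N(t)$, with an error $O(1)$.

\subsection{Outer bounds}
Fix $\e\in(0,1)$.

\subsubsection{Step 1: large values}
Let $x=\log(\nu_n\lbar_n)+(1+\e)\omega$. For each $j\in J^+$, cover $[n/2,3n]$ by $O(L_j)$ intervals $[t,t']$ as in Lemma \ref{time}. Use part (b) of that lemma, and then part (a) at a first passage time. This gives
\[
\PP\big(\overline Q_j(s)>c_{s,j}+x\text{ for some }s\in[t,t']\big)\le2\lambda_{t',j}(c_{t',j}+x-C)=e^{-x+o(\omega)}.
\]
The sum over the intervals and the levels is at most $k^{-1-\e+o(1)}$. By the Borel--Cantelli lemma, the upper limit in (\ref{as1}) is at most $1$.

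\subsubsection{Step 2: small values}
We treat two cases together. In the first, $J'$ is the upper half of $J^-$ and $x=\log\nu_n-\e\omega$. In the second, $J'=\{j\}$ for some $j\in J^+$, and $x=-(1+\e)\log\omega$. In both cases, by (\ref{lam}),
\[
\lambda:=\sum_{j\in J'}\lambda_{t,j}(c_{t,j}+x)\ge\omega^{1+\e/2}.
\]
Let $j_0=\min J'$, so that $\max J'\le2j_0$. Group the cells with levels in $J'$ according to the cube $D$ of level $j_0$ which contains them. Let $\NN_D$ count the events $\{Q_a(t)>c_{t,j}+x\}$ in the group, and let $r_D$ be the sum of $e^{-2L_a}$ over the group. By (\ref{up}),
\[
\E\NN_D\le\sum_{j\in J'}e^{L_j-L_{j_0}}e^{-(1-o(1))L_j}\le1.
\]
So (\ref{var}) and the Cauchy--Schwarz inequality give $\PP(\NN_D>0)\ge c\,\E\NN_D-r_D$.

Let $t\le t'\le t(1+1/(2\log n))$. Consider the event that some cell of the group has $Q_a(s)>c_{s,j}+x-C$ for all $s\in[t,t']$. By Lemma \ref{time}, its probability is at least $\frac12\PP(\NN_D>0)$. It depends only on the points above the tripled cube $D$. These events therefore split into $3^d$ independent families. Since $\sum_Dr_D\to0$, the probability that none of them occurs is at most $e^{-c\lambda}$.

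We need $O(\log n)$ intervals $[t,t']$ and $O(\log n)$ sets $J'$, and $k^2\exp(-c\omega^{1+\e/2})$ is summable in $k$. This proves (\ref{as2}), and shows that the lower limit in (\ref{as1}) is at least $0$.

\subsection{Inner bounds}
By (\ref{lam}), the union bound and Lemma \ref{red}(b), $\PP(D_n>\log\nu_n+\e\omega)\to0$. So the lower limit in (\ref{as1}) is at most $0$. It remains to bound the upper limit from below.

Let $x=\log(\nu_n\lbar_n)+(1-\e)\omega$. For a cell $a$ of level $j\in J^-$ and $0\le i\le L_j/2$, put
\[
t_i=n(1+1/L_j)^i\le2n,\qquad y_i=c_{t_i,j}+x,\qquad A_{a,i}=\{y_i<Q_a(t_i)\le y_i+1\}.
\]
We have $\sum_{j\in J^-}L_j\ge c\nu_n\lbar_n$. Hence (\ref{lam}) gives $\sum_{a,i}\PP(A_{a,i})\ge(\log n)^{-1+\e+o(1)}$.

Join two cells if they overlap and their levels differ by less than $R$. This graph has bounded degree, so it has a proper colouring with a bounded number of colours. Keep the colour with the largest total probability, and let $\NN$ count the corresponding events $A_{a,i}$. Then $\E\NN\ge(\log n)^{-1+\e/2}$.

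By Lemma \ref{time}(b), the numbers $\sqrt{2y_it_i/n}$ increase by at least $c/\sqrt{L_j}$ at each step. Thus $A_{a,i}\cap A_{a,i+l}$ implies
\[
\sup_{\psi\in\Psi_a}n^{-1/2}\big|\sqrt{t_{i+l}}\,\G_{t_{i+l}}(\psi)-\sqrt{t_i}\,\G_{t_i}(\psi)\big|\ge(cl-C)/\sqrt{L_j}.
\]
The left side is independent of $A_{a,i}$. By Fact \ref{F}, outside an event of probability $e^{-c'l}$, it is at most $C(l\sqrt{c'}+\sqrt l+o(1)l)/\sqrt{L_j}$. Taking $c'$ small, we obtain $\PP(A_{a,i}\cap A_{a,i+l})\le Ce^{-c'l}\PP(A_{a,i})$.

Two distinct cells of the same colour either do not overlap or are covered by Lemma \ref{pair}. Hence $\E\NN^2\le C\E\NN+(\E\NN)^2$, up to a negligible term. It follows that
\begin{equation}\label{pz}
\PP(\NN>0)\ge c(\log n)^{-1+\e/2}.
\end{equation}

Now take $n_r=2^{\lfloor r\log^2r\rfloor}$ and $s_r=3n_{r-1}$. Let $B_r$ be the event $\{\NN>0\}$ for $n=n_r$ and for the Poisson process restarted at time $s_r$. For large $r$ these events are independent, and $\sum_r\PP(B_r)=\infty$ by (\ref{pz}). So, almost surely, infinitely many of them occur.

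On $B_r$, choose $a$, $i$ and $\psi\in\Psi_a$ at which the restarted process exceeds $\sqrt{2y_i}$. This choice is independent of $\Pi_{s_r}$. The time interval $[0,s_r]$ contributes to $\G_{t_i+s_r}(\psi)$ a centred variable with variance $O(s_r/n_r)$, which is smaller than every power of $1/r$. By Chebyshev's inequality and the Borel--Cantelli lemma, this contribution is eventually at most $1/L_j$ in absolute value. Hence $\overline Q_j(t_i+s_r)>c_{t_i+s_r,j}+x-C$ for infinitely many $r$. The upper limit in (\ref{as1}) is therefore at least $1-\e$.\fin

\section{Proof of Theorem \ref{LAW}}\label{PLAW}
Restrict the classes $\Psi_a$ to $h\in[h_n,\hh_n]$, and let $t=n-n^{2/3}$. Put $s(h)=1$ for (i), and $s(h)=L(h)/\ell_n$ for (ii). Then
\[
U_n:=\sup_{h_n\le h\le\hh_n}\frac{Q_n(h)-L(h)}{s(h)}
\]
equals $S_n$ in the first case and $\ell_n(T_n-1)$ in the second.

The event $\{Q_n(h)>y\}$ says that $\alpha_n(\varphi)>u_\varphi(y)$ for some $\varphi$ with bandwidth $h$, where $u_\varphi(y)=\sqrt{2y}$. With Section \ref{PEL} in mind, we use only the following properties of these thresholds, for $y\ge L(h)/2$ and bounded $x$.
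\begin{itemize}
\item[(U1)] $u_\varphi$ is increasing, $u_\varphi(y)\ge(1-o(1))\sqrt{2y}$, and $u_\varphi(y+x)\sim u_\varphi(y)$.
\item[(U2)] If $u_\varphi(y)\sim\sqrt{2y}\sim\sqrt{2L(h)}$, then $u_\varphi(y+x)=u_\varphi(y)+(x+o(1))/\sqrt{2L(h)}$.
\item[(U3)] Given $y\le L(h)$, the function in (P3) can be chosen with $u_\varphi(y)\sim\sqrt{2y}$.
\end{itemize}

\subsection{Step 1: choice of the threshold}
For $b\ge-\ell_n/2$, let
\[
A_a(b):=\big\{\G_t(\psi)>u_\varphi(L(h)+bs(h))\text{ for some }\psi\in\Psi_a\big\},\qquad\lambda(b):=\sum_a\PP(A_a(b)),
\]
and let $b_n:=\inf\{b:\lambda(b)\le1\}$. The proof of (\ref{low}), together with (U3), gives $\lambda(-\delta\ell_n)\to\infty$ for every $\delta\in(0,1/2)$. Hence
\[
y(h):=L(h)+b_ns(h)\ge(1-o(1))L(h),\qquad\lambda(b_n+1)\le1<\lambda(b_n-1).
\]
Fix $\delta>0$ and $x\in\R$. By (U1) and (\ref{up}), the functions with $u_\varphi(y(h))>(1+\delta)\sqrt{2L(h)}$ make a negligible contribution to $\lambda(b_n+x)$. This remains true if their thresholds are lowered by $3/L_a$. Letting $\delta\to0$ slowly, we may discard these functions at a cost $o(1)$, for every fixed $x$.

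The remaining functions satisfy $u_\varphi(y(h))\sim\sqrt{2y(h)}\sim\sqrt{2L(h)}$. Let $F_n(x)$ be the probability that no $A_a(b_n+x)$ occurs. By (U2) and Lemma \ref{red}(b), for every $\e>0$,
\begin{equation}\label{sand}
F_n(x-\e)-o(1)\le\PP(U_n\le b_n+x)\le F_n(x+\e)+o(1).
\end{equation}

Let $B$ be a set of boundedly many cells, with levels within a bounded distance of some $j$. Put $A_B(b)=\bigcup_{a\in B}A_a(b)$. On $B$ we have $s(h)=s_B+o(1)$, where $s_B$ is any one of these values. Multiply each function of $B$ by $u/u_\varphi(y(h))=1+o(1)$, where $u=\sqrt{2L_j}$. Lemma \ref{ratio} applies to the resulting class. By (U2), it gives
\begin{equation}\label{blk}
\big|\PP(A_B(b_n+x))-e^{-xs_B}\PP(A_B(b_n))\big|\le\e\,\PP(A_B(b_n))+e^{-(1+c)L_j}
\end{equation}
for any fixed $x$ and $\e>0$.

Apply this to single cells and sum. We find that $\lambda(b_n+x)=O(1)$ for each $x$, and that $\liminf\lambda(b_n-x)\ge ce^x$ for $x>0$. By (\ref{var}) and Chebyshev's inequality,
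\begin{equation}\label{nz}
\limsup_{n\to\infty}F_n(-x)\le Ce^{-x},\qquad x>0.
\end{equation}

\subsection{Step 2: blocks}
Fix a large integer $m$. Split the levels into runs of $m$ consecutive integers, and remove the last $R$ levels of each run. For a run with first level $j_0$, tile $\R^d$ by cubes of side $m2^{-j_0}$, aligned with the dyadic grid of level $j_0$. Remove the cells of the run whose tripled cube is not contained in one tile.

If the offsets of the runs and of the tilings are chosen uniformly at random, each cell is removed with probability at most $(R+2d)/m$. We can therefore fix the offsets so that the removed cells contribute at most $C/m$ to $\lambda(b_n)$. By (\ref{blk}), they contribute at most $C_x/m+o(1)$ to $\lambda(b_n+x)$.

A \emph{block} consists of the remaining cells of one run and one tile. Call two blocks neighbours if some of their cells overlap. The event $A_B=A_B(b_n+x)$ is independent of the family of the events attached to its non-neighbours. Theorem 1 of Arratia, Goldstein and Gordon (1989) then gives
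\[
\Big|\PP\Big(\bigcap_BA_B^c\Big)-\exp\Big(-\sum_B\PP(A_B)\Big)\Big|\le\sum_{B\sim B'}\PP(A_B)\PP(A_{B'})+\sum_{B\sim B',\,B\ne B'}\PP(A_B\cap A_{B'}),
\]
where the sums run over ordered pairs of neighbours.

Distinct neighbours belong to different runs, so their levels differ by more than $R$. For fixed $m$, a block has boundedly many cells and $O(\log n)$ coarser neighbours. Recall that $\lambda(b_n+x)=O(1)$. Hence the first sum is negligible by (\ref{up}), and the second is negligible by Lemma \ref{pair}.

Put $\mu_{n,m}:=\sum_B\PP(A_B(b_n))\,\delta_{s_B}$. Using (\ref{blk}) for the blocks, we arrive at
\begin{equation}\label{poi}
\limsup_{n\to\infty}\Big|F_n(x)-\exp\Big(-\int e^{-xs}\mu_{n,m}(ds)\Big)\Big|\le C_x/m.
\end{equation}

\subsection{Step 3: end of the proof of Theorem \ref{LAW}}
The measures $\mu_{n,m}$ have mass at most $\lambda(b_n)=O(1)$. They are carried by $\{1\}$ in case (i), and by $[1,\Lambda+o(1)]$ in case (ii). From any subsequence, extract one along which $\mu_{n,m}\to\mu_m$ for every $m$. Let $\mu'$ be a limit point of $(\mu_m)$. By (\ref{poi}) and (\ref{sand}),
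\[
\PP(U_n\le b_n+x)\to\exp\Big(-\int e^{-xs}\mu'(ds)\Big),\qquad x\in\R.
\]
By (\ref{nz}), $\mu'\ne0$. The limit is therefore a continuous and strictly increasing distribution function. It follows that $q(U_n)-b_n\to x_0$, where $\int e^{-x_0s}\mu'(ds)=1$.

Assertion (ii) follows with $\mu(ds)=e^{-x_0s}\mu'(ds)$. In case (i), $\mu$ is the unit mass at $1$ for every subsequence, so the whole sequence converges. We also record that $q(U_n)=b_n+O(1)$.\fin

\section{Proof of Theorem \ref{EX}}\label{PEX}
\subsection{Step 1: the tail in one cell}
Write $L=L_a$. We now have $L\asymp\log n$ and $\|E_a\|_\infty/\sqrt n\le n^{-c}$. Truncation moves each function by at most $n^{-c}$ in norm, so $(HE)$ holds for $\Psi_a$. We claim that, for $y=L+O(\log L)$,
\begin{equation}\label{cell}
\PP(Q_a(t)>y)\le L^{\kappa-1/2+o(1)}e^{-y},
\end{equation}
with equality if $a\subset H$ and $h$ ranges over the whole of $I_j$.

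Put $u=\sqrt{2y}$. The cumulant of order $i\ge3$ of $\G_t(\psi)$ is at most $2n^{-c(i-2)}$ in absolute value. By Cram\'er's theorem in its cumulant form (Saulis and Statulevi\v cius, 1991, Chapter 2), its tail is equivalent to that of $N(0,\|\psi\|^2)$ at points of order $\sqrt L$. Thus
\begin{equation}\label{cra}
\PP(\G_t(\psi)>v)\asymp L^{-1/2}e^{-v^2/2}\qquad\text{for }v\sim u.
\end{equation}

For the upper bound, cover $\Psi_a$ by $L^{\kappa+o(1)}$ balls of radius $1/u$ with centres in $\Psi_a$. Fix an integer $k\ge1$, and consider a ball with centre $\psi_0$. If $\G_t(\psi)>u$ for some $\psi$ in the ball, then
\[
\G_t(\psi_0)>u-\frac{\log L}{ku}\qquad\text{or}\qquad\G_t\big(\psi+k(\psi-\psi_0)\big)>u+\frac{\log L}u.
\]
By (\ref{cra}), the first event has probability $O(L^{-1/2+1/k}e^{-y})$. For the second, note that
\[
\|\psi+k(\psi-\psi_0)\|^2=(k+1)\|\psi\|^2-k\|\psi_0\|^2+k(k+1)\|\psi-\psi_0\|^2=1+O(1/L).
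\]
The expected supremum of $\G_t$ over these functions is $(k+1)\E\sup\G_t(\psi-\psi_0)$. This is $O(\sqrt{\log L}/u)$, by the last bound of Fact \ref{F}. By the first bound, the second event occurs for some $\psi$ in the ball with probability at most $L^{-1+o(1)}e^{-y}$. Sum over the balls and let $k\to\infty$.

For the lower bound, take $L^{\kappa+o(1)}$ functions at mutual distances at least $(\log L)/u$. For two of them, $\|(\psi+\psi')/2\|^2\le1-c(\log L)^2/L$. By Fact \ref{F}, $\G_t$ exceeds $u$ at both with probability at most $\exp(-y-c\log^2L)$. Bonferroni's inequality and (\ref{cra}) complete the proof of the claim.

\subsection{Step 2: end of the proof of Theorem \ref{EX}}
We use the notation of Section \ref{PLAW}, case (ii). A fraction bounded away from zero of the cells of each level lie in $H$. For $\theta$ in a compact subset of $(0,\infty)$, (\ref{cell}) shows that level $j$ contributes
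\[
(\log n)^{\kappa-1/2-\theta L_j/\ell_n+o(1)}
\]
to $\lambda(\theta\log_2n)$. For the two extreme levels this is only an upper bound.

For every $\e>0$, the number of levels with $L_j\le(1+\e)\ell_n$ is of order $\log n$. Hence $\lambda(\theta\log_2n)=(\log n)^{\kappa+1/2-\theta+o(1)}$, and so $b_n=(\kappa+1/2+o(1))\log_2n$. The levels with $L_j>(1+\e)\ell_n$ contribute at most $(\log n)^{-\e(\kappa+1/2)+o(1)}\to0$ to $\lambda(b_n)$. Every limit measure $\mu$ is therefore the unit mass at $1$. This proves (\ref{ex1}).

By (\ref{cell}) and (\ref{bc}), $b_{n,j}=L_j+(\kappa-1/2+o(1))\log_2n$. Also $\log\nu_n\sim\log\lbar_n\sim\log_2n$. By Theorem \ref{AS}, the sequence $\max_{j\in J_n}(Q_{n,j}-L_j)/\log_2n$ has almost sure lower limit $\kappa+1/2$ and upper limit $\kappa+5/2$. Since $\ell_n(T_n-1)\le\max_{j\in J_n}(Q_{n,j}-L_j)^+$, both limits in (\ref{ex2}) are at most the stated values.

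Now apply the same result with the exponents $(1+\e)\delta_1$ and $(1+2\e)\delta_1$, for small $\e$. The corresponding intervals $I_j$ lie in $[h_n,\hh_n]$, and $L(h)\le(1+3\e)\ell_n$ on them. So both limits in (\ref{ex2}) are at least the stated values divided by $1+3\e$.\fin

\section{Proof of Theorem \ref{EL}}\label{PEL}
We write $-\log\RR_n$ exactly as the supremum of an empirical process with a drift. This avoids the usual quadratic expansion, whose remainder need not tend to zero under $(HV)$.

\subsection{Step 1: a new class of functions}
Let $w=w_{\Gamma,h,z}$. By $(Hf)$ and Scheff\'e's lemma, $m(\Gamma,h,z)-\PP(Y\in\Gamma\mid Z=z)\to0$ uniformly. So the functions $w$ are uniformly bounded, and $\|w\|^2\asymp h^d$ by $(HG')$. For $0<|r|\le5\sqrt{L(h)}$, put
\[
\theta:=\frac r{\sqrt n\,\|w\|},\qquad\varphi:=\frac{\log(1+\theta w)}{|\theta|\,\|w\|},\qquad\zeta_\varphi:=-nP\log(1+\theta w).
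\]
By $(HV)$, $\theta\to0$ uniformly. Since $Pw=0$,
\begin{equation}\label{tay}
\varphi=\mathrm{sign}(r)\,(1+O(\theta))\frac w{\|w\|},\qquad\zeta_\varphi=(1+O(\theta))\frac{r^2}2.
\end{equation}
The map $(\theta,w)\mapsto\theta^{-1}\log(1+\theta w)$ is Lipschitz on the relevant range. Hence these functions satisfy (P1), uniformly in $n$, with $F$ constant. By (\ref{tay}) they satisfy (P2) and (P3). We may therefore use (\ref{up}) and Lemmas \ref{red}(b), \ref{ratio} and \ref{pair}. By definition,
\begin{equation}\label{dual}
\sum_{i=1}^n\log(1+\theta w(X_i))=|r|\,\alpha_n(\varphi)-\zeta_\varphi.
\end{equation}

\subsection{Step 2: the dual problem}
By (\ref{up}) and Lemma \ref{red}(b), with probability tending to one, $|\alpha_n(\varphi)|\le2\sqrt{L(h)}$ for all these functions. On this event, (\ref{dual}) is at most $(10-12.5+o(1))L(h)<0$ at $r=\pm5\sqrt{L(h)}$. The left side of (\ref{dual}) vanishes at $r=0$. So its maximum over $|r|\le5\sqrt{L(h)}$ is attained at an interior point, where the derivative is zero.

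Let $\theta^*$ be the corresponding value of $\theta$. The weights $p_i=1/\{n(1+\theta^*w(X_i))\}$ are then admissible in the definition of $\RR_n$. They are optimal, because the inequality of arithmetic and geometric means gives $\prod_inp_i(1+\theta^*w(X_i))\le1$ for all admissible weights (compare Owen, 2001). Hence $-\log\RR_n(\Gamma,h,z)$ is the maximum of (\ref{dual}). For $y>0$ we conclude that, on this event,
\[
Q_n^*(h)>y\iff\alpha_n(\varphi)>u_\varphi(y):=\frac{y+\zeta_\varphi}{|r|}\quad\text{for some $\varphi$ with bandwidth $h$}.
\]

\subsection{Step 3: end of the proof of Theorem \ref{EL}}
By (\ref{tay}), $u_\varphi(y)=y/|r|+(1+o(1))|r|/2$, and (U1) follows. The choice $r=\sqrt{2y}$ gives (U3). Finally, $u_\varphi(y)\sim\sqrt{2y}$ forces $|r|\sim\sqrt{2y}$, while $u_\varphi(y+x)-u_\varphi(y)=x/|r|$. This gives (U2). Section \ref{PLAW} now proves the first assertion.

For the bandwidths of Theorem \ref{EX}, $|\theta|\le n^{-c}$. Each $\varphi$ is then within $n^{-c}$ of $\pm w/\|w\|$ in norm, so the norm and covering bounds of $(HE)$ hold for the new class. They also hold for the subclass with $r=\sqrt{2y}$. For $y=L(h)+O(\log L(h))$, we have $u_\varphi(y)\ge\sqrt{2y}-n^{-c}$ on the whole class, and $u_\varphi(y)\le\sqrt{2y}+n^{-c}$ on that subclass.

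The proof of (\ref{cell}) is unaffected by a change of $n^{-c}$ in $u$. It therefore gives the same estimates for the probability that $\G_t(\psi)>u_\varphi(y)$ for some $\psi\in\Psi_a$. The deduction of (\ref{ex1}) in Section \ref{PEX} then applies to $T_n^*$.\fin

\end{document}
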